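\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\piE}{\pi^{\mathrm E}}
\newcommand{\gap}{\mathrm{Nash\text{-}Gap}}
\newcommand{\pa}{\mathrm{par}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tO}{\widetilde{O}}

\title{Learning Equilibria from Data under Imperfect Information:\\
Minimax Optimal Multi-Agent Imitation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much expert play is needed to learn a Nash equilibrium of an imperfect-information game. For $n$-player general-sum extensive-form games with perfect recall, $X$ information sets and at most $A$ actions at each, an $\varepsilon$-Nash equilibrium takes $\widetilde\Theta(X/\varepsilon^2+XA/\varepsilon)$ episodes. The rate has no further dependence on the horizon or the number of players. Our algorithm, SPARMAIL, runs in polynomial time and only plays against the experts. It never sees a payoff and is not given the game tree. We also determine the minimax rate of the non-interactive problem, without assuming perfect recall. For Markov games with $S$ states and horizon $H$ this rate is $\widetilde\Theta(\C_{\max}SH^3/\varepsilon^2)$, where $\C_{\max}$ is the deviation concentrability coefficient. This closes the gap between the known upper and lower bounds in every parameter.
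\end{abstract}

\section{Introduction}

In Multi-Agent Imitation Learning (MAIL), a learner observes experts playing a game whose payoffs it does not know. Its goal is a policy profile with a small \emph{Nash gap}, meaning that no player gains much by deviating. This is harder than single-agent imitation, because a deviating player can steer the game to situations that the experts never reach \cite{tang}.

Freihaut et al.\ \cite{source} gave the first sample complexity bounds for this problem. They showed that learning from a fixed dataset depends on a concentrability coefficient, and that interaction with the experts removes this dependence. Later work obtained the optimal dependence on $\varepsilon$ \cite{rate} and treated linear Markov games \cite{linear}.

This theory has two limitations. First, it assumes that all players see the state. That excludes card games, auctions and negotiation, where the purpose of randomizing is often to conceal private information. Extensive-form games such as poker are named as an open direction in \cite{source}. Second, its upper and lower bounds agree only in $\varepsilon$, even for Markov games.

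We give a minimax theory of MAIL that allows imperfect information. Our contributions, compared with earlier work in Table~\ref{tab}, are the following.

\begin{enumerate}
\item Our main result is that $\tO(X/\varepsilon^2+XA/\varepsilon)$ episodes against the experts suffice in $n$-player general-sum games with perfect recall (Theorem~\ref{thm:main}). Here $X$ counts only the information sets that can be reached when at most one player deviates.
\item Both terms are necessary, already in two-player zero-sum games (Theorem~\ref{thm:mainlow}). Learning such games from payoffs takes $\Omega(XA/\varepsilon^2)$ episodes \cite{bai,fiegel}. So in the worst case an expert is more informative than the payoffs, by a factor of $\min\{A,1/\varepsilon\}$ up to logarithms.
\item We find the minimax rate of non-interactive MAIL, and show that behavior cloning with sample splitting attains it (Theorems~\ref{thm:bc} and~\ref{thm:bclow}). In Markov games this improves the best known upper bound by a factor $\C_{\max}AH$ and the best known lower bound by a factor $SH^3$.
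\item Both upper bounds rest on a Bernstein inequality for the value of an empirical policy profile (Lemma~\ref{lem:bern}). It allows hidden information and involves neither the horizon, the number of actions nor the number of players.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Expert data needed for an $\varepsilon$-Nash equilibrium. Markov games (MG) have $S$ states, horizon $H$ and rewards in $[-1,1]$. Extensive-form games (EFG) have total payoffs in $[0,1]$. The bounds of \cite{source} are in the finite-horizon form given in \cite{rate}. MURMAIL and MAIL-WARM count queries, and the other rows count episodes.}
\label{tab}
\smallskip
\resizebox{\textwidth}{!}{%
\begin{tabular}{lllll}
\toprule
Algorithm & Games & Upper bound ($\tO$) & Lower bound ($\Omega$) & Interactive\\
\midrule
BC \cite{source} & MG & $\C_{\max}^2SAH^4/\varepsilon^2$ & $\C_{\max}/\varepsilon^2$ \cite{rate} & no\\
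MURMAIL \cite{source} & MG & $S^4A^5H^{12}/\varepsilon^8$ & & yes\\
MAIL-WARM \cite{rate} & MG & $S^3A^3H^7/\varepsilon^2$ & $1/\varepsilon^2$ & yes\\
\midrule
\textsc{Clone} (this paper) & MG & $\C_{\max}SH^3/\varepsilon^2$ & matching & no\\
\textsc{Clone} (this paper) & EFG & $\C X_{\max}/\varepsilon^2+\C X/\varepsilon$ & matching & no\\
SPARMAIL (this paper) & EFG, perfect recall & $X/\varepsilon^2+XA/\varepsilon$ & matching & yes\\
\bottomrule
\end{tabular}}
\end{table}

\section{Preliminaries}

\paragraph{Extensive-form games.}
A game is a finite rooted tree. Each internal node belongs to chance or to one of $n$ players, and each leaf $z$ pays $r_i(z)\in[0,1]$ to player $i$. The nodes of each player are partitioned into information sets, or \emph{infosets}. Nodes in one infoset have the same actions and the same depth. The depth condition says that the game has a clock, as in the episodic models of \cite{bai,fiegel}.

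A profile $\pi=(\pi_1,\dots,\pi_n)$ assigns an action distribution $\pi(\cdot|x)$ to each infoset $x$. For a function $f$ on leaves, $V_f(\pi)$ is its expectation under $\pi$. We set
\[
\gap(\pi)=\max_i\max_{\nu}\big[V_{r_i}(\nu,\pi_{-i})-V_{r_i}(\pi)\big],
\]
where $\nu$ ranges over the policies of player $i$. A play meets each infoset at most once, so the maximum is attained by a pure policy. In two-player zero-sum games this is within a factor $2$ of the gap used in \cite{source}.

A finite-horizon Markov game is a special case. At step $h$ in state $s$ the players move in turn, player $i$ at the infoset $(i,h,s)$, and then chance draws the next state. Policies are then exactly the Markov policies.

\paragraph{Experts and seats.}
The expert profile $\piE$ is arbitrary, and we bound the excess of $\gap(\widehat\pi)$ over $\gap(\piE)$. A \emph{seat} is an index $i\in\{0,\dots,n\}$. Seat $0$ is a spectator, who has no infosets and only the empty policy. We write $\Prob_{i,\nu}$ for the law of play under $(\nu,\piE_{-i})$.

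Let $p_i(u)$ be the product, along the path to node $u$, of the chance probabilities and the expert probabilities of all players other than $i$. An infoset is \emph{reachable} if it has a node $u$ with $p_i(u)>0$ for some $i$. Let $X\ge n$ bound the number of reachable infosets, $X_{\max}$ the number owned by any one player, and $A\ge2$ the number of actions at an infoset. The learner knows $n$, $X$ and $A$.

The number $X$ can be far below the size of the game. If two players alternate for $H$ moves with perfect information and $\piE$ is pure, then $X=O(A^{\lceil H/2\rceil})$, while the tree can have $A^H$ leaves.

\paragraph{Non-interactive MAIL.}
The learner receives i.i.d.\ \emph{records}. A record is a list of pairs $(x,a)$ with distinct infosets $x$. It is generated sequentially: once $x$ is selected, $a$ is drawn from $\piE(\cdot|x)$ independently of the past. Plays of $\piE$ are the main example. Let $\rho(x)$ be the probability that a record contains $x$.

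Let $\mathcal B_i$ be the set of pure policies of player $i$ that are a best response to some profile of the others, and let $\mathcal B_0$ contain the empty policy. With $0/0=0$, define
\[
\C=\max_{0\le i\le n}\ \max_{\nu\in\mathcal B_i}\ \max_{x\text{ not owned by }i}\ \frac{\Prob_{i,\nu}(\text{visit }x)}{\rho(x)} .
\]
For Markov games with Nash experts, $\C$ is at most the coefficient $\C_{\max}$ of \cite{source,rate}.

\paragraph{Interactive MAIL.}
In each episode the learner takes a seat and the experts control the other players. Afterwards the learner sees the log of the play. For each player move, the log gives the player, the infoset, its legal actions and the action taken. The learner sees no payoffs, and is not given the tree or the chance probabilities.

\paragraph{Constants.}
Fix $\varepsilon,\delta\in(0,1)$ and a sufficiently large absolute constant $c$. Let $L\ge2$ be the least integer with $e^L\ge 2cL^4XA/(\varepsilon\delta)$. Thus $L=O(\log(XA/\varepsilon\delta))$.

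\section{On the minimax sample complexity of behavior cloning}

We use behavior cloning (BC) with the sample size at each infoset fixed in advance, following the subsampling device of \cite{li}.

\paragraph{The procedure \textsc{Clone}$(N)$.}
Draw $N$ records, and let $M(x)$ be the number that contain $x$. Call $x$ \emph{covered} if $M(x)\ge2L$, and in that case let $m(x)$ be the largest even integer not exceeding $M(x)$. Draw $12N$ more records. At a covered $x$, let $\widehat\pi(\cdot|x)$ be the empirical distribution of the first $m(x)$ actions recorded at $x$ in this second batch. If there are too few, or if $x$ is not covered, let $\widehat\pi(\cdot|x)$ be uniform.

\begin{theorem}\label{thm:bc}
In any game and for any $\piE$, suppose that
\[
N\ge c\,\C\Big(\frac{X_{\max}\log A+L}{\varepsilon^2}+\frac{LX}{\varepsilon}\Big).
\]
Then with probability at least $1-\delta$, the output of \textsc{Clone}$(N)$ satisfies $\gap(\widehat\pi)\le\gap(\piE)+\varepsilon$.
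\end{theorem}

\begin{corollary}\label{cor:mg}
Consider an $n$-player general-sum Markov game with $S$ states, horizon $H$, rewards in $[-1,1]$ and Nash experts. Suppose that a record gives the actions of all players at each state it lists. Then for $\varepsilon\le H$, an $\varepsilon$-Nash equilibrium is learned from $\tO(\C SH^3/\varepsilon^2)$ records. The dependence on $n$ and $A$ is logarithmic.
\end{corollary}

The analyses in \cite{source,rate} estimate the expert in total variation, which costs a factor $A$. We instead use the fact that the payoff, although unknown, is fixed.

\begin{lemma}[Bernstein inequality for empirical profiles]\label{lem:bern}
Fix a game, a profile $\pi$ and a function $f$ from leaves to $[0,1]$. At each infoset $x$, let $\widetilde\pi(\cdot|x)$ be the empirical distribution of $m(x)$ draws from $\pi(\cdot|x)$, where $m(x)\ge2$ is a fixed even integer and all draws are independent. Let $p(x)$ be the probability that $\pi$ visits $x$, and let $\omega(x)=p(x)/m(x)$. Let $\kappa(z)$ be the largest $\omega(x)$ on the path to $z$, or $0$ if the path meets no infoset. Then for every $\ell>0$, with probability at least $1-e^{-\ell}$,
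\[
V_f(\widetilde\pi)-V_f(\pi)\le 9\sqrt{\ell\;\E_\pi[\kappa(z)f(z)^2]}+18\,\ell\max_x\omega(x).
\]
\end{lemma}

The bound is free of the horizon because $\kappa$ is a maximum along the path, where one might expect a sum.

\begin{proof}[Proof sketch of Theorem~\ref{thm:bc}]
Fix a deviation in $\mathcal B_i$. It meets an uncovered infoset with probability $O(\C LX/N)$. At covered infosets $\omega=O(\C/N)$, so Lemma~\ref{lem:bern} controls its value. A union bound over $A^{X_{\max}}$ deviations finishes the argument. The full proof is in Appendix~\ref{app:bc}.
\end{proof}

\subsection{Necessity of each term in non-interactive MAIL}

\begin{theorem}\label{thm:bclow}
Let $C\ge2$. Consider instances in which $\piE$ is a Nash equilibrium, the records are plays of $\piE$, and $\C\le C$. An algorithm that guarantees $\E[\gap(\widehat\pi)]\le\varepsilon$ needs the following numbers of records.
\begin{enumerate}
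\item[(a)] $\Omega(CX_{\max}/\varepsilon^2)$ in two-player zero-sum games, for $X_{\max}\ge2$ and $\varepsilon\le1/64$.
\item[(b)] $\Omega(CX/\varepsilon)$ in $n$-player games with $X_{\max}=O(X/n)$, for $X\ge n\ge2$ and $\varepsilon\le1/64$.
\item[(c)] $\Omega(CSH^3/\varepsilon^2)$ in two-player zero-sum Markov games with rewards in $[-1,1]$ and $\C_{\max}\le C$, for $S\ge5$, $H\ge4$ and $\varepsilon\le H/100$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:low}, uses at most three actions. The lower bounds are stated in expectation. Our upper bounds also hold in expectation, up to a factor $2$ in accuracy, by taking $\delta=\varepsilon$ with payoffs in $[0,1]$.

\section{Avoiding concentrability at the optimal rate in interactive MAIL}

One could try to design a well-covering data distribution and then apply Theorem~\ref{thm:bc}. But the best achievable $\C$ can be of order $X$, and this route then gives $X^2/\varepsilon^2$. We need a different form of coverage, and an analysis with no union bound over deviations. Both use perfect recall, which we assume throughout this section.

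\paragraph{Sequences and probes.}
We use the sequence form \cite{stengel}. The \emph{sequences} of seat $i$ are a root $\varnothing_i$ and the pairs $(y,b)$, where $y$ is an infoset of $i$ and $b$ is an action at $y$. Let $\sigma_i(u)$ be the last such pair strictly above node $u$, or $\varnothing_i$ if there is none. \emph{Perfect recall} means that $\sigma_i(u)$ is the same for all nodes $u$ of an infoset $y$ of $i$. We call it $\pa(y)$. Each sequence $\sigma$ thus has a unique \emph{chain} $\varnothing_i=\sigma_0,\sigma_1,\dots,\sigma_d=\sigma$, with $\sigma_j=(y_j,b_j)$ and $\pa(y_j)=\sigma_{j-1}$.

For a policy $\nu$ of seat $i$, put $\nu[\sigma]=\prod_j\nu(b_j|y_j)$. Then $\Prob_{i,\nu}(\text{visit }u)=\nu[\sigma_i(u)]\,p_i(u)$. A \emph{probe} $\mu$ is a distribution over seats together with a policy for each seat. We put $\mu[\sigma]=\mu(i)\prod_j\mu(b_j|y_j)$.

\subsection{Exploration without an inner RL loop}

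An infoset is \emph{known} once it has appeared in a log. A sequence is known if it is a root or its infoset is known. The chain of a known sequence is known. Let $M_t(x)$ be the number of expert actions logged at $x$ before episode $t$. We score the novelty of a play $z$ from seat $i$ by
\begin{equation}\label{eq:gain}
g_t(i,z)=
\begin{cases}
1 & \text{if $z$ meets an infoset of $i$ unknown before episode $t$,}\\[2pt]
\displaystyle\max_{x}\frac{A}{A+M_t(x)} & \text{otherwise.}
\end{cases}
\end{equation}
The maximum is over the infosets of other players on the path to $z$, and is $0$ if there are none.

The algorithm keeps a weight $w(\sigma)\ge1$ on each known sequence. It aggregates the weights over the known infosets by alternating sums and $\ell_L$ norms:
\[
U(\sigma)=w(\sigma)+\sum_{y:\,\pa(y)=\sigma}U(y),\qquad
U(y)=\Big(\sum_bU(y,b)^L\Big)^{1/L},\qquad
U=\Big(\sum_{i=0}^nU(\varnothing_i)^L\Big)^{1/L}.
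\]
The probe $\mu_w$ is given by $\mu_w(i)=(U(\varnothing_i)/U)^L$ and $\mu_w(b|y)=(U(y,b)/U(y))^L$. It is uniform at unknown infosets.

After exploring, we also use a \emph{balanced probe} $\beta$, adapted from \cite{farina,bai}. Let $D(\sigma)$ be the number of known infosets below $\sigma$, so that
\[
D(\sigma)=\sum_{y\text{ known}:\,\pa(y)=\sigma}\Big(1+\sum_bD(y,b)\Big).
\]
Set $\beta(i)\propto1+D(\varnothing_i)$ and $\beta(b|y)\propto D(y,b)$. The probe is uniform at $y$ if $y$ is unknown or all $D(y,b)$ vanish. It is important that $D$ counts infosets and not sequences, since this keeps $A$ out of the leading term.

\begin{algorithm}[h]
\caption{Sparring Multi-Agent Imitation Learning (SPARMAIL)}\label{alg}
\KwIn{$T=\lceil cL^4XA/\varepsilon\rceil$ and $N=\lceil cL^4X/\varepsilon^2\rceil$}
Set $w(\varnothing_i)=1$ for every seat $i$\;
\For{$t=1,\dots,T$}{
 \While{some known $\sigma$ has $w(\sigma)\,\mu_w[\sigma]<L$}{
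  $w(\sigma)\leftarrow(1+1/L)\,w(\sigma)$ \quad (\emph{repair}, uses no data)\;}
 Play one episode with $\mu_t=\mu_w$, giving a seat $i_t$ and a play $z_t$\;
 Let $\sigma^t$ be the last sequence of seat $i_t$ on $z_t$ that was known before the episode\;
 $w(\sigma^t)\leftarrow w(\sigma^t)+g_t(i_t,z_t)/\mu_t[\sigma^t]$ \quad (\emph{update})\;
 Give weight $1$ to each newly known sequence\;}
Compute $\beta$\;
\Return \textsc{Clone}$(N)$, where each record lists the expert moves of a fresh episode, played with $\beta$ with probability $1/2$ and otherwise with a uniformly random $\mu_t$\;
\end{algorithm}

\begin{theorem}\label{thm:main}
In any $n$-player general-sum game with perfect recall and for any $\piE$, Algorithm~\ref{alg} uses
\[
T+13N=O\Big(L^4\Big(\frac{X}{\varepsilon^2}+\frac{XA}{\varepsilon}\Big)\Big)
\]
episodes and $\mathrm{poly}(X,A,1/\varepsilon,\log(1/\delta))$ real arithmetic operations. With probability at least $1-\delta$, its output satisfies $\gap(\widehat\pi)\le\gap(\piE)+\varepsilon$.
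\end{theorem}

\begin{proof}[Proof sketch]
The learner collects total novelty $\tO(XA)$, and this keeps $U=\tO(XA)$. Up to a constant, $U$ also bounds the novelty that any fixed deviation would have collected. It follows that, for every threshold $s$, every deviation meets an infoset with $\rho(x)\le s$ with probability $\tO(XA/T+Xs)$. This is the coverage we need.

Next, the value of a deviation $\nu$ has the form $\sum_\sigma\nu[\sigma]F_\sigma$, where $F_\sigma$ does not depend on $\nu$. We apply Lemma~\ref{lem:bern} to each $F_\sigma$, so the union bound has only $O(XA)$ terms. The balanced probe controls errors made before the deviator's last decision, and coverage controls errors made after it. Appendices~\ref{app:explore} and~\ref{app:main} give the full proof.
\end{proof}

\subsection{Necessity of both terms in interactive MAIL}

\begin{theorem}\label{thm:mainlow}
Let $X\ge3$, $A\ge2$ and $\varepsilon\le1/64$. Suppose that an interactive algorithm guarantees $\E[\gap(\widehat\pi)]\le\varepsilon$ in all two-player zero-sum games with perfect recall, these parameters and Nash experts. Then it uses $\Omega(X/\varepsilon^2+XA/\varepsilon)$ episodes. This holds even if it controls both players and receives one expert action at every infoset visited.
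\end{theorem}

Thus expert queries at visited infosets, as in \cite{source}, do not improve the rate achieved by simply playing against the experts. The proof is in Appendix~\ref{app:low}.

\section{Conclusion and Future Directions}

Imitating an equilibrium has two costs. Finding the situations that a deviator can create costs $XA/\varepsilon$ episodes, and learning how the experts randomize there costs $X/\varepsilon^2$. Additional players, general-sum payoffs and long horizons matter only through $X$. We close with the limits of these results.

\paragraph{Perfect recall.}
Theorem~\ref{thm:bc} does not need perfect recall, but Theorem~\ref{thm:main} does. It therefore applies to a Markov game only when the players' states have a tree structure, or after unrolling the game.

\paragraph{Hidden cards.}
We assume that logs reveal the experts' infosets after each episode. Many poker logs do so only at showdown, and the rate under such censoring is open.

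\paragraph{Large games.}
Our results are tabular, and we have not optimized constants or logarithms. A natural next step is to combine the exploration scheme with function approximation.

\appendix
\section*{Contents of Appendix}
Appendix~\ref{app:rel} discusses related work. Appendices~\ref{app:bern} to~\ref{app:main} prove the upper bounds, and Appendix~\ref{app:low} proves the lower bounds. Appendix~\ref{app:useful} states the Chernoff bound used throughout.

\section{Related Work}\label{app:rel}

\paragraph{Single-Agent Imitation Learning.}
Foster et al.\ \cite{foster} prove horizon-free bounds for BC through the Hellinger distance between trajectory laws. For stochastic tabular experts, that approach pays for all $XA$ parameters in the $\varepsilon^{-2}$ term. Nearly horizon-free plug-in bounds for fully observed MDPs have been obtained by recursions over higher moments \cite{ren}. Lemma~\ref{lem:bern} builds on the same total-variance idea, but uses one supermartingale and allows hidden information.

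\paragraph{Multi-Agent Imitation Learning.}
The closest works are \cite{tang,source,rate,linear}. We take the plan of exploring first and cloning afterwards from \cite{rate}. Our lower bounds develop its use of a perturbed matching pennies game behind a rarely chosen action. Bergerault et al.\ \cite{berg} study when a given imitation error controls the Nash gap. All of these concern fully observed Markov games.

For normal-form games, Babichenko, Barman and Peretz \cite{bbp} show that a number of equilibrium samples logarithmic in $n$ and $A$ suffices. Lemma~\ref{lem:bern} is a sequential, variance-sensitive counterpart of their inequality for product distributions.

\paragraph{Learning in imperfect-information games.}
With payoff feedback, two-player zero-sum games can be learned from $\tO(XA/\varepsilon^2)$ episodes up to horizon factors \cite{bai,fiegel}, also when the tree is unknown \cite{fiegel,unknown}. These results rest on regret bounds of order $\sqrt T$. Our term $XA/\varepsilon$ needs a bound that scales with the novelty actually collected. We get it by nesting the polynomial potentials of \cite{cbl}. The repair step plays a role similar to the increasing learning rates of \cite{lee}. The observation that a small part of a game can certify an equilibrium is due to \cite{cert}.

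\section{Proof of Lemma~\ref{lem:bern}}\label{app:bern}

Let $\bar\omega=\max_x\omega(x)$ and $W=\E_\pi[\kappa f^2]$. If $\bar\omega=0$, no infoset is ever visited and the two values agree. Otherwise fix $0<\lambda\le1/(18\bar\omega)$. Append chance nodes with one child so that all leaves have the same depth $H$.

For a node $u$, let $p(u)$ be its probability under $\pi$. Let $v(u)\in[0,1]$ be the expectation of $f$ when play starts at $u$ and follows $\widetilde\pi$. It depends only on draws at depths at least that of $u$. Let $\theta(u)\in[0,1]$ be $18\lambda$ times the largest $\omega(x)$ strictly above $u$, or $0$ if there is none. All children of $u$ have the same value of $\theta$, which we call $\theta_u^+$, and $\theta_u^+\ge\theta(u)$. Define
\[
\Phi_h=\sum_{u\text{ at depth }h}p(u)\big(v(u)+\theta(u)v(u)^2\big).
\]
Then $\Phi_0=V_f(\widetilde\pi)$ and $\Phi_H=V_f(\pi)+18\lambda W$. We claim that
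\begin{equation}\label{eq:super}
\E\big[e^{\lambda(\Phi_h-\Phi_{h+1})}\ \big|\ \text{draws at depths}>h\big]\le1 .
\end{equation}

Condition on those draws. For $u$ at depth $h$, let $\bar v_u$ and $s_u^2$ be the mean and variance of $v$ at a child of $u$ drawn from the true distribution. The contribution of $u$ to $\Phi_h-\Phi_{h+1}$ is at most
\begin{equation}\label{eq:contr}
p(u)\big[v(u)+\theta_u^+v(u)^2-\bar v_u-\theta_u^+(\bar v_u^2+s_u^2)\big].
\end{equation}
At a chance node $v(u)=\bar v_u$, so this is nonpositive.

Now take an infoset $x$ at depth $h$ and split its draws into $m(x)/2$ pairs. For $u\in x$, let $\bar v_u+\Delta_{u,j}$ be the average of $v$ over the two children selected by pair $j$. Then $\E\Delta_{u,j}=0$ and $\E\Delta_{u,j}^2=s_u^2/2$. Moreover $v(u)$ is the average over $j$ of $\bar v_u+\Delta_{u,j}$. By convexity, the sum of \eqref{eq:contr} over $u\in x$ is at most $\frac{2}{m(x)}\sum_j(Y_j-\Gamma)$, where
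\[
Y_j=\sum_{u\in x}p(u)\,\Delta_{u,j}\big(1+\theta_u^+(2\bar v_u+\Delta_{u,j})\big),\qquad
\Gamma=\sum_{u\in x}p(u)\,\theta_u^+s_u^2 .
\]
The factor $1+\theta_u^+(2\bar v_u+\Delta_{u,j})$ lies in $[1,3]$. Using Cauchy--Schwarz for the last bound,
\[
\E Y_j=\Gamma/2,\qquad |Y_j|\le3p(x),\qquad \E Y_j^2\le\tfrac92\,p(x)\sum_{u\in x}p(u)s_u^2 .
\]
Put $t=2\lambda/m(x)$. Then $t|Y_j|\le6\lambda\omega(x)\le1$. Since $\theta_u^+\ge18\lambda\omega(x)$, we also have $t\,\E Y_j^2\le\Gamma/2$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ now gives $\E e^{tY_j}\le1+t\Gamma\le e^{t\Gamma}$. The pairs are independent across $j$ and $x$, which proves \eqref{eq:super}.

Iterating \eqref{eq:super} gives $\E e^{\lambda(\Phi_0-\Phi_H)}\le1$. By Markov's inequality, $V_f(\widetilde\pi)-V_f(\pi)\le18\lambda W+\ell/\lambda$ with probability at least $1-e^{-\ell}$. The choice $\lambda=\min\{1/(18\bar\omega),\sqrt{\ell/(18W)}\}$ makes this at most $2\sqrt{18\ell W}+18\ell\bar\omega$. \qed

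\section{Proofs of the BC upper bounds}\label{app:bc}

The first three steps below are also used for Theorem~\ref{thm:main}.

\paragraph{Step 1: reduction to one-sided errors.}
Define $\mathrm{Err}(i,f,\nu)=V_f(\nu,\widehat\pi_{-i})-V_f(\nu,\piE_{-i})$. Let $\nu_i$ be a pure best response to $\widehat\pi_{-i}$, and let $\nu_0$ be the empty policy. Adding and subtracting the expert values gives
\begin{equation}\label{eq:reduce}
\gap(\widehat\pi)\le\gap(\piE)+\max_{1\le i\le n}\big[\mathrm{Err}(i,r_i,\nu_i)+\mathrm{Err}(0,1-r_i,\nu_0)\big].
\end{equation}
It suffices to bound each of these errors by $\varepsilon/2$.

\paragraph{Step 2: sample sizes.}
Let $M'(x)$ be the count of $x$ in the second batch. By Lemma~\ref{lem:ch}, with probability at least $1-3Xe^{-L}$, every reachable $x$ satisfies
\[
N\rho(x)/2-L\le M(x)\le2N\rho(x)+L,\qquad M'(x)\ge6N\rho(x)-L .
\]
The lower bound on $M(x)$, together with $m(x)\ge M(x)/2$, gives
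\begin{equation}\label{eq:quota}
\rho(x)\le 6m(x)/N\ \text{ if $x$ is covered},\qquad \rho(x)\le6L/N\ \text{ otherwise}.
\end{equation}
For covered $x$, the upper bound gives $N\rho(x)\ge M(x)/4$, and hence $M'(x)\ge M(x)\ge m(x)$.

Condition on a first batch that satisfies \eqref{eq:quota}. We may generate the second batch as follows. Draw in advance an independent i.i.d.\ list from $\piE(\cdot|x)$ for each $x$, and use its $k$th entry at the $k$th occurrence of $x$. For covered $x$, let $\widetilde\pi(\cdot|x)$ be the empirical distribution of the first $m(x)$ entries. Then $\widetilde\pi$ has the law required by Lemma~\ref{lem:bern}. On the event above, $\widehat\pi=\widetilde\pi$ at all covered reachable infosets. We apply the lemma to $\widetilde\pi$ and intersect with this event at the end.

\paragraph{Step 3: truncation.}
Fix a seat $i$ and a payoff $f$. Delete all nodes with $p_i(u)=0$. This is harmless because $\widetilde\pi$ uses only actions in the support of $\piE$. Choose a set of \emph{stopping} infosets that does not depend on the second batch and contains every uncovered infoset of the other players. End the play, with payoff $1$, when it first meets a stopping infoset. Let $V^+$ be the value in this truncated game. Since $0\le f\le1$, on the event of Step 2 every $\nu$ satisfies
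\begin{equation}\label{eq:trunc}
\mathrm{Err}(i,f,\nu)\le V^+(\nu,\widetilde\pi_{-i})-V^+(\nu,\piE_{-i})+\Prob_{i,\nu}(\text{stop}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bc}]
Stop exactly at the uncovered infosets of the other players. For $\nu\in\mathcal B_i$, \eqref{eq:quota} gives $\Prob_{i,\nu}(\text{stop})\le6\C LX/N$.

Regard the moves of $\nu$ as chance moves in the truncated game. By \eqref{eq:quota}, every remaining infoset has $\omega(x)\le\C\rho(x)/m(x)\le6\C/N$. The policies in $\mathcal B_i$ produce at most $A^{X_{\max}}$ different games. Apply Lemma~\ref{lem:bern} to each, with $\ell=X_{\max}\log A+L$, for each of the $2n$ pairs $(i,f)$ in \eqref{eq:reduce}. Except with total probability $(3X+2n)e^{-L}\le\delta$, all these pairs and all $\nu\in\mathcal B_i$ satisfy
\[
\mathrm{Err}(i,f,\nu)\le9\sqrt{6\C\ell/N}+108\,\C\ell/N+6\,\C LX/N\le\varepsilon/2 .
\]
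Since $\nu_i\in\mathcal B_i$, the theorem follows from \eqref{eq:reduce}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mg}]
Rescale total rewards to $[0,1]$, so that the target accuracy is $\varepsilon/(2H)$. Take $X=nSH$ and $X_{\max}=SH$. The infosets $(i,h,s)$ with a common $(h,s)$ are visited together and have the same $\rho$. So the stopping probability in the preceding proof is at most $6\C LSH/N$. It is therefore enough to take $N=\tO(\C SH^3/\varepsilon^2+\C SH^2/\varepsilon)$, and the first term dominates for $\varepsilon\le H$.
\end{proof}

\section{Analysis of the exploration phase}\label{app:explore}

Only reachable infosets become known. So at most $XA+n+1\le2XA$ sequences can ever become known. An average is at most an $\ell_L$ norm, so induction from the leaves gives, for every seat and every policy $\nu$ of that seat,
\begin{equation}\label{eq:dom}
\sum_\sigma\nu[\sigma]\,w(\sigma)\le U .
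\end{equation}
Here the sum is over that seat's sequences, and unknown sequences have weight $0$. In particular $w(\sigma)\le U$.

\begin{lemma}\label{lem:smooth}
Increasing one weight $w(\sigma)$ by $\Delta\le w(\sigma)/L$ increases $U$ by at most $e\,\Delta\,\mu_w[\sigma]^{1-1/L}$, where $\mu_w$ is evaluated before the increase.
\end{lemma}

\begin{proof}
By the chain rule, $\partial U/\partial w(\sigma)=\mu_w[\sigma]^{1-1/L}$. Along the chain of $\sigma$,
\[
\mu_w[\sigma]^{1/L}=\frac{U(\sigma_0)}{U}\prod_{j=1}^d\frac{U(\sigma_j)}{U(y_j)}
=\frac{U(\sigma)}{U}\prod_{j=1}^d\frac{U(\sigma_{j-1})}{U(y_j)} .
\]
As $w(\sigma)$ grows, $U(\sigma_{j-1})-U(y_j)$ remains a nonnegative constant. So each ratio in the last product is nonincreasing, and so is $1/U$. The term $U(\sigma)$ grows by a factor of at most $1+1/L$. Hence $\mu_w[\sigma]$ grows by a factor of at most $(1+1/L)^L\le e$ during the increase. Integrating the derivative proves the claim.
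\end{proof}

\begin{lemma}\label{lem:pot}
Throughout the algorithm $U\le40L^2XA$, and there are at most $4L^2XA$ repairs.
\end{lemma}

\begin{proof}
First we bound the total novelty. The first case of \eqref{eq:gain} occurs at most $X$ times. In the second case, charge the score to the maximizing $x$, whose count then increases. Since $\log T\le L$,
\[
\sum_tg_t(i_t,z_t)\le X+X\sum_{j=0}^{T-1}\frac{A}{A+j}\le X+XA(1+L)\le L^2XA .
\]

We argue by induction over the steps of the algorithm. Suppose that $U\le e^L$ held before each step so far. Then $w(\sigma)^{1/L}\le e$ before each step, and there are three kinds of step.
\begin{itemize}
\item Creating sequences, including the roots, raises $U$ by at most $2XA$ in total, because $U$ is $1$-Lipschitz in each weight.
\item A repair has $\Delta=w(\sigma)/L$ and $\mu_w[\sigma]<L/w(\sigma)$. By Lemma~\ref{lem:smooth} it raises $U$ by at most $e(w(\sigma)/L)^{1/L}\le e^2$. Each sequence has been repaired at most $1+L/\log(1+1/L)\le2L^2$ times.
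\item An update with score $g$ happens when $1/\mu_t[\sigma]\le w(\sigma)/L$. So Lemma~\ref{lem:smooth} applies, and $U$ rises by at most $e\,g\,\mu_t[\sigma]^{-1/L}\le e^2g$.
\end{itemize}
Therefore $U\le2XA+e^2(4L^2XA+L^2XA)\le40L^2XA\le e^L$ after the current step, which continues the induction.
\end{proof}

This lemma also gives the bound on running time in Theorem~\ref{thm:main}.

Let $\rho_\mu(x)$ be the probability that an expert acts at $x$ in an episode played with the probe $\mu$. Given the exploration phase, the records passed to \textsc{Clone} are i.i.d.\ with
\[
\rho(x)=\tfrac12\rho_\beta(x)+\tfrac1{2T}\textstyle\sum_t\rho_{\mu_t}(x).
\]

\begin{lemma}[Coverage]\label{lem:cover}
Let $\eta=240L^3XA/T$. With probability at least $1-(2XA(2L+1)+X)e^{-L}$, the following holds at the end of exploration for all seats $i$, policies $\nu$ and $s\ge0$:
\[
\Prob_{i,\nu}\big(\text{meet an unknown infoset of $i$, or another player's $x$ with }\rho(x)\le s\big)\le\eta+960L^2Xs .
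\]
\end{lemma}

\begin{proof}
For a sequence $\sigma$ of seat $i$ that is known before episode $t$, define
\[
\bar g_t(\sigma)=\sum_{z:\,\sigma_i(z)=\sigma}p_i(z)\,g_t(i,z)+\sum_{\substack{y\text{ unknown before }t\\ \pa(y)=\sigma}}\ \sum_{u\in y}p_i(u).
\]
Set $\bar g_t(\sigma)=0$ for the other sequences. Under any policy $\nu$ of seat $i$, the plays whose last known sequence is $\sigma$ contribute $\nu[\sigma]\bar g_t(\sigma)$ to the expectation of $g_t$. This uses that the score is $1$ whatever happens after an unknown infoset of $i$. Hence
\begin{equation}\label{eq:lin}
\E_{i,\nu}[g_t(i,z)]=\sum_\sigma\nu[\sigma]\,\bar g_t(\sigma).
\end{equation}

Fix $\sigma$. Let $\xi_t$ be the amount added to $w(\sigma)$ by the update in episode $t$, and let $w_t(\sigma)$ be the weight when that episode is played. By the same computation, $\xi_t$ has conditional mean $\bar g_t(\sigma)$. The repairs ensure $0\le\xi_t\le w_t(\sigma)/L$.

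For each $B\in\{1,2,4,\dots,2^{2L}\}$, apply the lower bound of Lemma~\ref{lem:ch} to the variables $(L/B)\,\xi_t\mathbf 1\{w_t(\sigma)\le B\}$. Take a union bound over $B$ and $\sigma$. If $\sigma$ ever becomes known, its final weight satisfies $1\le w(\sigma)\le e^L$, so some $B$ has $w(\sigma)\le B<2w(\sigma)$. Weights never decrease, so all indicators for this $B$ equal $1$. Thus
\[
\sum_t\bar g_t(\sigma)\le2\sum_t\xi_t+2B\le6w(\sigma).
\]
The scores $g_t$ are nonincreasing in $t$. So \eqref{eq:lin}, \eqref{eq:dom} and Lemma~\ref{lem:pot} give, for all $i$ and $\nu$,
\begin{equation}\label{eq:final}
T\,\E_{i,\nu}[g_{T+1}(i,z)]\le6U\le240L^2XA .
\end{equation}

By Lemma~\ref{lem:ch}, except with probability $Xe^{-L}$, every reachable $x$ satisfies $M_{T+1}(x)\le2\sum_t\rho_{\mu_t}(x)+L\le4T\rho(x)+L$. On the event in the statement we then have $g_{T+1}\ge A/(A+L+4Ts)$. Markov's inequality and \eqref{eq:final} bound its probability by $240L^2X(A+L+4Ts)/T$. Finally, $A+L\le AL$.
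\end{proof}

\section{Analysis of Algorithm~\ref{alg}}\label{app:main}

From here on, ``known'' refers to the end of exploration. Call a known sequence $\sigma=(y,b)$ \emph{outer} if $D(\sigma)=0$, and then put $\sigma^-=\pa(y)$. All other known sequences, including the roots, are \emph{inner}, and for them $\sigma^-=\sigma$. In both cases $\beta[\sigma^-]>0$.

\begin{lemma}\label{lem:bal}
For every seat $i$ and pure policy $\nu$, we have $\sum_\sigma\nu[\sigma]/\beta[\sigma^-]\le6X$, where the sum is over the known sequences of $i$.
\end{lemma}

\begin{proof}
For inner $\sigma$ with $\nu[\sigma]=1$, let $R(\sigma)=\beta[\sigma]\sum_y\nu[\pa(y)]/\beta[\pa(y)]$, summing over the known infosets below $\sigma$. We show $R(\sigma)\le D(\sigma)$ by induction from the leaves.

Take a known $y$ with $\pa(y)=\sigma$, and let $b$ be the action of $\nu$ at $y$. If $D(y,b)=0$, then $y$ and its descendants contribute $1$ to $R(\sigma)$. Otherwise they contribute
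\[
1+\frac{R(y,b)}{\beta(b|y)}\le1+\sum_{b'}D(y,b').
\]
Summing over $y$ gives $R(\sigma)\le D(\sigma)$.

Now consider the non-root terms with $\nu[\sigma]=1$ in the lemma. Charge an inner $\sigma$ to a known infoset whose parent is $\sigma$, and an outer $(y,b)$ to $y$. Each $y$ is charged at most twice, each time with the amount $\nu[\pa(y)]/\beta[\pa(y)]$. Including the root, the total is at most
\[
\frac{1+2D(\varnothing_i)}{\beta[\varnothing_i]}\le2\sum_{j=0}^n\big(1+D(\varnothing_j)\big)\le2(n+1+X)\le6X .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on an exploration phase satisfying Lemma~\ref{lem:cover}, and on a first batch satisfying \eqref{eq:quota}. Fix one of the pairs $(i,f)$ in \eqref{eq:reduce}. In Step 3 of Appendix~\ref{app:bc}, stop at the unknown infosets of $i$ and at the uncovered infosets of the other players. By \eqref{eq:quota} and Lemma~\ref{lem:cover},
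\begin{equation}\label{eq:stop}
\Prob_{i,\nu}(\text{stop})\le\eta+5760L^3X/N\qquad\text{for all }\nu .
\end{equation}
All nodes and leaves below belong to the truncated game. Every $\sigma_i(u)$ in that game is known.

\emph{One game per sequence.}
For a known sequence $\sigma$ of $i$, build a game $G_\sigma$ from the truncated game. At infosets on the chain of $\sigma$, force player $i$ to take the chain's action, and regard this as a chance move. At any other node of $i$, end the play with payoff $0$. Give payoff $0$ also to all leaves with $\sigma_i(z)\ne\sigma$. Let $F_\sigma(\pi)$ be the value of $G_\sigma$ under $\pi_{-i}$. Then
\begin{equation}\label{eq:seq}
V^+(\nu,\pi_{-i})=\sum_\sigma\nu[\sigma]F_\sigma(\pi).
\end{equation}
By perfect recall, a node $u$ belongs to $G_\sigma$ exactly when $\sigma_i(u)$ is on the chain of $\sigma$. Its probability there under $\piE$ is $p_i(u)$.

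Say that a covered infoset $x$ of another player has \emph{level} $k$ if $2^k\le m(x)<2^{k+1}$. Define
\[
a_\sigma=\frac{12}{N\beta[\sigma^-]},\qquad
P(\sigma)=\sum_{z:\,\sigma_i(z)=\sigma}p_i(z),\qquad
Q_k(\sigma)=\sum_{\substack{z:\,\sigma_i(z)=\sigma\\ z\text{ meets level }k}}p_i(z).
\]

\emph{Bounding $\omega$ in $G_\sigma$.}
Let $x$ have level $k$. Split its nodes in $G_\sigma$ into two groups.

The first group has $\sigma_i(u)$ on the chain of $\sigma^-$. The probe $\beta$ takes seat $i$ and visits such a node with probability at least $\beta[\sigma^-]p_i(u)$. By \eqref{eq:quota}, the group therefore has total probability at most
\[
\frac{\rho_\beta(x)}{\beta[\sigma^-]}\le\frac{2\rho(x)}{\beta[\sigma^-]}\le a_\sigma m(x).
\]

The second group exists only if $\sigma$ is outer, and has $\sigma_i(u)=\sigma$. Player $i$ has no decision below such a node, because its next infoset would be unknown and would stop the play. So $p_i(u)$ is the sum of $p_i(z)$ over the leaves below $u$. These leaves are all counted in $Q_k(\sigma)$, and distinct nodes of $x$ have disjoint subtrees. The group therefore has total probability at most $Q_k(\sigma)$.

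Hence $\omega(x)\le a_\sigma+2^{-k}Q_k(\sigma)$. Only leaves with $\sigma_i(z)=\sigma$ have nonzero payoff in $G_\sigma$. So the expectation and the maximum in Lemma~\ref{lem:bern} are at most, respectively,
\[
a_\sigma P(\sigma)+\sum_k2^{-k}Q_k(\sigma)^2
\qquad\text{and}\qquad
a_\sigma+\sum_k2^{-k}Q_k(\sigma).
\]
That lemma with $\ell=L$ and subadditivity of the square root give, except with probability $e^{-L}$,
\begin{equation}\label{eq:perseq}
F_\sigma(\widetilde\pi)-F_\sigma(\piE)\le9\sqrt{La_\sigma P(\sigma)}+18La_\sigma+27L\sum_k2^{-k/2}Q_k(\sigma).
\end{equation}

\emph{Summing over sequences.}
Suppose that \eqref{eq:perseq} holds for all known $\sigma$ of seat $i$, and let $\nu$ be any pure policy. We have $\sum_\sigma\nu[\sigma]P(\sigma)=1$, and Lemma~\ref{lem:bal} gives $\sum_\sigma\nu[\sigma]a_\sigma\le72X/N$. By Cauchy--Schwarz,
\[
\sum_\sigma\nu[\sigma]\sqrt{a_\sigma P(\sigma)}\le\sqrt{72X/N}.
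\]
The sum $\sum_\sigma\nu[\sigma]Q_k(\sigma)$ is the probability that the truncated play meets level $k$. Infosets of that level have $\rho(x)\le12\cdot2^k/N$. By Lemma~\ref{lem:cover}, this probability is at most $\min\{1,\eta+\gamma2^k\}$, where $\gamma=11520L^2X/N$. Summing geometric series on both sides of $2^k=1/\gamma$,
\[
\sum_{k\ge0}2^{-k/2}\min\{1,\eta+\gamma2^k\}
\le4\eta+\sum_{k\ge0}\min\{2^{-k/2},\gamma2^{k/2}\}\le4\eta+7\sqrt\gamma .
\]
Combining these bounds with \eqref{eq:trunc}, \eqref{eq:stop} and \eqref{eq:seq}, all pure $\nu$ satisfy
\[
\mathrm{Err}(i,f,\nu)\le O\Big(L^2\sqrt{\frac XN}+\frac{L^3X}{N}+\frac{L^4XA}{T}\Big).
\]
The implied constant is absolute and does not depend on $c$. So the error is at most $\varepsilon/2$ when $c$ is large.

Over all pairs $(i,f)$ we used \eqref{eq:perseq} at most $2XA+n$ times. Adding the failure probabilities of Lemma~\ref{lem:cover} and Step 2 gives at most $8LXAe^{-L}\le\delta$. The theorem follows from \eqref{eq:reduce}.
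\end{proof}

\section{Proofs of the lower bounds}\label{app:low}

We write zero-sum games with $r_2=1-r_1$. If player 1 can guarantee $1/2$, the two players' deviation gains sum to at least $\max_\nu V_{r_2}(\widehat\pi_1,\nu)-1/2$. Hence
\begin{equation}\label{eq:half}
\gap(\widehat\pi)\ge\tfrac12\Big(\max_\nu V_{r_2}(\widehat\pi_1,\nu)-\tfrac12\Big).
\end{equation}
In each construction the hidden parameters are independent and uniform, and $N$ denotes the number of records or episodes.

\paragraph{Biased pennies.}
Player 2 first chooses Out, which pays $1/2$, or In. After In, chance publicly draws $j$ uniformly from $\{1,\dots,J\}$. The players then simultaneously choose $a,b\in\{\pm1\}$, and
\[
r_1=\tfrac12+\tfrac14\,b\,(a-\theta_j),\qquad\theta_j\in\{\pm\Delta\},\quad\Delta\le\tfrac12 .
\]
Expert 1 plays $a$ with mean $\theta_j$. Expert 2 enters with probability $1/C$ and plays $b$ uniformly. Every unilateral deviation earns $1/2$, so this is a Nash equilibrium. There are $2J+1$ infosets, and plays of $\piE$ have $\C\le C$.

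Let $\widehat\theta_j$ be the mean action of $\widehat\pi_1$ in subgame $j$. By \eqref{eq:half},
\[
\gap(\widehat\pi)\ge\frac1{8J}\sum_j|\widehat\theta_j-\theta_j| .
\]
We use Assouad's method. Suppose that the expected number of subgame visits is at most $K\le J/(12\Delta^2)$. Flipping $\theta_j$ changes only the law of expert 1's action in subgame $j$. The KL divergence per visit is $\Delta\log\frac{1+\Delta}{1-\Delta}\le3\Delta^2$. For later use we allow $6\Delta^2$.

By the chain rule, the KL divergence between the two transcript laws, averaged over $\theta$ and $j$, is at most $6\Delta^2K/J\le1/2$. By Pinsker's and Jensen's inequalities, their average total variation distance is at most $1/2$. Since $|\widehat\theta_j-\Delta|+|\widehat\theta_j+\Delta|\ge2\Delta$, the average of $\E|\widehat\theta_j-\theta_j|$ is at least $\Delta/2$. So $\E[\gap(\widehat\pi)]\ge\Delta/16$.

Take $\Delta=32\varepsilon$. With $K=N/C$ and $J=X_{\max}-1$, this proves Theorem~\ref{thm:bclow}(a). With $K=N$ and $J=\lfloor(X-1)/2\rfloor$, it proves the first term of Theorem~\ref{thm:mainlow}.

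\paragraph{Biased pennies as a Markov game.}
Let $H'=\lfloor H/2\rfloor$. The states are a waiting state, $S-4$ playing states, and three absorbing states called out, win and lose. Play starts in the waiting state, where player 2 chooses In or Out at step $1$. Out leads to the state out.

After In, the game stays in the waiting state until chance moves it to a playing state $s$ at a step $h\in\{2,\dots,H'\}$. Choose the time-dependent transitions so that $j=(h,s)$ is uniform over its $J=(H'-1)(S-4)$ values. From there the game moves to win with probability $\frac12+\frac14b(a-\theta_j)$, and otherwise to lose. In each of the last $H'$ steps, player 1 receives $1$ in win and $-1$ in lose. All other rewards are $0$.

This is the preceding game with payoff differences multiplied by $2H'$, and we use the same experts. Under any unilateral deviation, win and lose are equally likely. So for $C\ge2$, no unilateral deviation increases the probability of a state at any step by more than a factor $C$.

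A visit to subgame $j$ now also reveals the next state. Its probability lies in $[1/8,7/8]$ and changes by $\Delta/2$ when $\theta_j$ flips. This adds at most $16\Delta^2/7$ to the KL divergence, so the total per visit is below $6\Delta^2$. Hence $N\le CJ/(12\Delta^2)$ implies $\E[\gap(\widehat\pi)]\ge H'\Delta/8$. Taking $\Delta=16\varepsilon/H'\le1/2$ proves Theorem~\ref{thm:bclow}(c).

\paragraph{Many rarely consulted players.}
Let $J=X-1$ and $\tau=16\varepsilon$. Divide infosets $x_1,\dots,x_J$ evenly among players $1,\dots,n-1$, whose payoffs are always $0$. Player $n$ first chooses Out or $b\in\{\pm1\}$. After $b$, chance selects each $x_j$ with probability $\tau/J$, and otherwise ends the game. At $x_j$ an action $a\in\{\pm1\}$ is chosen without seeing $b$.

There are hidden signs $\zeta,\theta_1,\dots,\theta_J$. Player $n$ receives $(1+b\zeta)/2$ if some $x_j$ is reached and $a\ne\theta_j$. It receives $1/2$ in every other case. The experts play $\theta_j$ at $x_j$, and expert $n$ plays each sign with probability $1/(2C)$. This is a Nash equilibrium with $\C\le C$.

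Let $q=\frac\tau J\sum_j\widehat\pi(-\theta_j|x_j)$. A best response of player $n$ earns $(1+q)/2$. The data do not depend on $\zeta$, so under $\widehat\pi$ player $n$ earns $1/2$ on average over $\zeta$. If $N\le CJ/(2\tau)$, each $x_j$ is absent from the data with probability at least $1/2$. In that case $\theta_j$ is still uniform given the data. So $\E q\ge\tau/4$ and $\E[\gap(\widehat\pi)]\ge\tau/8=2\varepsilon$. This proves Theorem~\ref{thm:bclow}(b).

\paragraph{Hidden doors.}
Let $J=\lfloor X/2\rfloor$ and $\tau=32\varepsilon$. Chance selects each of the infosets $y_1,\dots,y_J$ of player 2 with probability $\tau/J$, and otherwise ends the game with $r_1=1/2$. At $y_j$, one hidden action $b_j\in\{1,\dots,A-1\}$ leads to an infoset $x_j$ of player 1. All other actions end the game with $r_1=1/2$. At $x_j$, a hidden action $\theta_j\in\{\pm1\}$ gives $r_1=1/2$, and the other action gives $r_1=0$.

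The experts play action $A$ at $y_j$ and $\theta_j$ at $x_j$, which is a Nash equilibrium. By \eqref{eq:half},
\[
\gap(\widehat\pi)\ge\frac{\tau}{4J}\sum_j\widehat\pi(-\theta_j|x_j).
\]
Until $x_j$ is reached, the learner finds out only which actions differ from $b_j$. So its first $\lfloor(A-1)/4\rfloor$ tries at $y_j$ find $b_j$ with probability at most $1/4$. If $N\le J(A-1)/(16\tau)$, Markov's inequality shows that $y_j$ is visited more than $(A-1)/4$ times with probability at most $1/4$.

Thus with probability at least $1/2$ the infoset $x_j$ is never reached, and then $\theta_j$ is uniform given the transcript. Hence $\E[\gap(\widehat\pi)]\ge\tau/16=2\varepsilon$. This proves the second term of Theorem~\ref{thm:mainlow}. \qed

\section{Useful Results}\label{app:useful}

\begin{lemma}[Multiplicative Chernoff bound]\label{lem:ch}
Let $(\xi_t)$ be a finite adapted sequence in $[0,1]$ with conditional means $\bar\xi_t$. Each of the following inequalities fails with probability at most $e^{-L}$:
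\[
\sum_t\xi_t\le2\sum_t\bar\xi_t+L,\qquad\qquad \sum_t\xi_t\ge\frac12\sum_t\bar\xi_t-L .
\]
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^\xi\le1+2\xi$ and $e^{-\xi}\le1-\xi/2$. So $\exp\sum_t(\xi_t-2\bar\xi_t)$ and $\exp\sum_t(\bar\xi_t/2-\xi_t)$ both have expectation at most $1$. Apply Markov's inequality.
\end{proof}

\end{document}
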